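# A nonlinear Foguel theorem and Tseng-type algorithms without weak continuity, under a local weighted monotonicity condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the weak asymptotic behavior of the self-adaptive Tseng algorithm in a Hilbert space when no form of weak continuity is assumed. The operator is Lipschitz continuous and pseudomonotone. We also require that, near one solution, positive weights make it monotone on each finite set. Under these conditions the iterates are the sum of a solution, a time-changed orbit of a linear orthogonal group, and a weakly null sequence. The same holds for the one-step projection algorithm with a merely continuous operator, for which we obtain a necessary and sufficient condition for weak convergence. The main tool is a nonlinear version of Foguel's theorem: every almost-orbit of a nonexpansive semigroup with a fixed point is weakly asymptotic to a rigid rotation.

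*Mathematics Subject Classification.* 47J25, 47H09, 47H20, 65K10.

*Key words and phrases.* Variational inequality, pseudomonotone operator, Tseng-type algorithm, weak cluster point, nonexpansive semigroup.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. We study the variational inequality

$$\text{find } x^\dagger\in C \text{ with } \langle f(x^\dagger),y-x^\dagger\rangle\ge0\quad\text{for all } y\in C, \tag{1.1}$$

whose solution set is written $Sol(f,C)$. The simplest method for (1.1) is

$$u_{n+1}=proj_C[u_n-\tau_nf(u_n)]. \tag{1.2}$$

Bello Cruz and Iusem [5] proved its convergence, with diminishing steps, for paramonotone operators in finite dimensions. It fails for a rotation of the plane. Tseng's method [20] removes this defect at the cost of a second evaluation of $f$:

$$w_n=proj_C[u_n-\tau_nf(u_n)],\qquad u_{n+1}=w_n+\tau_n[f(u_n)-f(w_n)]. \tag{1.3}$$

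For pseudomonotone $f$ in infinite dimensions, convergence theorems for methods of this type carry a hypothesis on the weak topology. It was sequential weak-to-strong continuity in [11], and sequential weak-to-weak continuity in [21, 6]. Yao, Shahzad and Yao [23] reduced it to

$$\text{(F)}\qquad x_n\rightharpoonup x\ \text{ and }\ \liminf_n\|f(x_n)\|=0\quad\Longrightarrow\quad f(x)=0.$$

A condition of the same kind is still used in recent work such as [22]. These hypotheses serve to show that weak cluster points are solutions. They depend on the size of $f$ far from the solution set, although (1.1) is unchanged when $f$ is multiplied by a positive function.

This raises a question: what do the iterates do when no such hypothesis is made?

We answer it for operators with the following local property (M): on each finite subset of a neighborhood of one solution, positive weights make $f$ monotone. For two-point sets this is exactly pseudomonotonicity. Property (M) holds for all positive multiples of monotone operators and of gradients of pseudoconvex functions. Under (M), Theorem 3.2 gives

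$$u_n-U(\theta_n)a\rightharpoonup c\in Sol(f,C),$$

where $U$ is a group of linear isometries. It also shows that every weak cluster point other than $c$ lies on a rigidly rotating trajectory of the associated projected dynamical system. No compactness is assumed. As consequences:

- (F) is unnecessary for strictly pseudomonotone operators with property (M), and for pseudoconvex minimization;
- under (M), we obtain an exact criterion for the weak convergence of (1.2) with normalized square-summable steps.

The proof rests on Theorem 3.1, which concerns arbitrary nonexpansive semigroups. Foguel [16] showed that the powers of a linear contraction tend weakly to zero outside its unitary part. For nonlinear semigroups, Dafermos and Slemrod [15] described the *strong* limit set, which may be empty. Without compactness, Baillon [3] proved weak convergence of the means of nonexpansive iterates. Bruck [9, 10] gave criteria for weak convergence, and conditions under which the weak limit set is invariant. We prove that, given a fixed point, this set is always invariant, that the semigroup acts on it by rigid rotations, and that the whole orbit is weakly asymptotic to one rotation. We have not found this unconditional statement in the literature.

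Our results concern the Tseng step of [23], that is, Algorithm 3.2 there, and not its composition with an Ishikawa step. We do not know whether (M) can be omitted.

## 2. Preliminaries

For a bounded sequence or curve $x$, let $\omega_w(x)$ be the intersection of the weak closures of its tails. This set is weakly compact, and for a sequence it is the set of weak subsequential limits. An *orthogonal group* is a strongly continuous group of linear isometries indexed by $\mathbb R$ or $\mathbb Z$.

The operator $f$ is *pseudomonotone* on $C$ if $\langle f(x),y-x\rangle\ge0$ implies $\langle f(y),y-x\rangle\ge0$ for $x,y\in C$. By contraposition,

$$\langle f(x),y-x\rangle>0\quad\Longrightarrow\quad\langle f(y),y-x\rangle>0. \tag{2.4}$$

It is *strictly pseudomonotone* if $\langle f(x),y-x\rangle\ge0$ and $x\ne y$ imply $\langle f(y),y-x\rangle>0$. We shall use the identity

$$\|x-(1-\beta)y-\beta z\|^2=(1-\beta)\|x-y\|^2+\beta\|x-z\|^2-\beta(1-\beta)\|y-z\|^2. \tag{2.5}$$

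Let $\mathbb G$ be $\mathbb Z$ or $\mathbb R$. A *nonexpansive semigroup* on a closed convex set $K$ is a semigroup $\{S(h)\}_{h\in\mathbb G_+}$ of nonexpansive self-maps of $K$, with $S(0)=I$ and continuous orbits. Following [18], a map $x:\mathbb G_+\to K$ is an *almost-orbit* if

$$\varepsilon(s):=\sup_{h\ge0}\|x(s+h)-S(h)x(s)\|\to0\quad\text{as } s\to\infty.$$

We do not require $x$ to be continuous.

**Lemma 2.1** ([13]). *Let $f$ be continuous and pseudomonotone on $C$. A point $q\in C$ belongs to $Sol(f,C)$ if and only if $\langle f(y),y-q\rangle\ge0$ for all $y\in C$.*

**Lemma 2.2** ([7, Chapters II and III], [4, Chapter 23]). *Let $A_0\subset H\times H$ be nonempty and monotone, and let $K$ be the closed convex hull of its domain. Then $A_0$ has a maximal monotone extension $A$ with $\overline{\operatorname{dom}A}=K$. It has the following properties.*

(i) *Its graph is sequentially weak-strong closed, and $Z=A^{-1}(0)$ is closed and convex.*

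(ii) *Put $J_h=(I+hA)^{-1}$ and $J_0=I$. For $y\in K$, the map $h\mapsto J_hy$ is continuous on $[0,\infty)$. If $Z\ne\emptyset$, then $J_hy\to proj_Z[y]$ as $h\to\infty$.*

(iii) *$-A$ generates a nonexpansive semigroup $S$ on $K$. If $b\in Ay$, the orbit $x(s)=S(s)y$ is $\|b\|$-Lipschitz and satisfies $-\dot x\in Ax$ almost everywhere. Every $C^1$ orbit satisfies this inclusion everywhere.*

**Lemma 2.3.** *Let $x\in C\setminus Sol(f,C)$ and $v\in H$. Suppose that $\langle v,y-x\rangle\ge0$ whenever $y\in C$ and $\langle f(x),y-x\rangle<0$. Then there is $\mu\ge0$ such that*

$$\langle v+\mu f(x),y-x\rangle\ge0\quad\text{for all } y\in C. \tag{2.6}$$

*If (2.6) holds and $v=\dot\gamma(0)$ for a curve $\gamma:\mathbb R\to C$ with $\gamma(0)=x$, then $\|v\|^2=-\mu\langle f(x),v\rangle$. In particular, $\|v\|\le\mu\|f(x)\|$.*

*Proof.* The convex set $\{(\langle v,y-x\rangle,\langle f(x),y-x\rangle):y\in C\}$ misses the open negative quadrant. Hence some nonzero linear form with nonnegative coefficients is nonnegative on it. The first coefficient is positive because $x\notin Sol(f,C)$. This gives (2.6). For the last claim, put $y=\gamma(s)$ and differentiate at the minimum point $s=0$. ∎

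## 3. Main results

The first algorithm is the relaxed self-adaptive Tseng method of [6, 23]. The second is (1.2) with the step rule of [2].

**Algorithm 3.1.** Choose $u_0\in C$, $\tau_0>0$, $\alpha\in(0,1]$ and $\delta\in(0,1)$.

Step 1. Put $w_n=proj_C[u_n-\tau_nf(u_n)]$ and
$$u_{n+1}=(1-\alpha)u_n+\alpha w_n+\alpha\tau_n[f(u_n)-f(w_n)].$$

Step 2. Put $\tau_{n+1}=\min\{\tau_n,\ \delta\|u_n-w_n\|/\|f(u_n)-f(w_n)\|\}$, or $\tau_{n+1}=\tau_n$ if the denominator vanishes. Increase $n$ and repeat.

**Algorithm 3.2.** Choose $u_0\in C$ and $\lambda_n>0$ with $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$. Iterate (1.2) with $\tau_n=\lambda_n/\max\{1,\|f(u_n)\|\}$. For this algorithm we write $w_n=u_n$.

**Standing assumptions.** The operator $f$ is continuous and pseudomonotone on $C$, and $Sol(f,C)\ne\emptyset$. For Algorithm 3.1, $f$ is also defined and Lipschitz continuous on $H$.

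In place of (F) we use the following property.

**(M)** There are $p\in Sol(f,C)$ and $r>0$ such that each finite set $X\subset\{x\in C:\|x-p\|<r\}$ admits weights $\psi_X:X\to(0,\infty)$ with

$$\langle\psi_X(x)f(x)-\psi_X(y)f(y),x-y\rangle\ge0\quad\text{for all } x,y\in X. \tag{3.7}$$

**Remark 3.1.** Conditions of this form come from revealed preference theory [1, 17]. Property (M) is unchanged when $f$ is multiplied by a positive function, and it holds if $f$ is monotone near one solution.

It also holds if $f=\nabla\Phi$ with $\Phi$ pseudoconvex. In that case $\langle f(x),x-y\rangle$ is nonnegative when $\Phi(x)=\Phi(y)$ and positive when $\Phi(x)>\Phi(y)$. Hence $\psi_X=e^{N\Phi}$ satisfies (3.7) for large $N$.

**Definition 3.1.** A *rotation of $(f,C)$* is a nonconstant $C^1$ curve $\gamma(s)=c+U(s)b$ in $C$, $s\in\mathbb R$, where $c\in Sol(f,C)$ and $U$ is an orthogonal group, such that for each $s$ there is $\mu>0$ with

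$$\langle\dot\gamma(s)+\mu f(\gamma(s)),y-\gamma(s)\rangle\ge0\quad\text{for all } y\in C. \tag{3.8}$$

**Remark 3.2.** Up to its speed, a rotation is a trajectory of $\dot x\in-f(x)-N_C(x)$, where $N_C$ is the normal cone. The last part of Lemma 2.3 gives $\langle f(\gamma),\dot\gamma\rangle<0$, so no point of $\gamma$ is a solution. Taking $y=c$ in (3.8) and using Lemma 2.1 gives $\langle f(\gamma),\gamma-c\rangle=0$. In infinite dimensions a rotation may converge weakly as $s\to\infty$.

The next two lemmas do not use (M).

**Lemma 3.1.** *For either algorithm there is a summable sequence $e_n\ge0$ such that, after finitely many terms are discarded, the following hold.*

(r1) *If $y\in C$ and $\langle f(w_n),w_n-y\rangle\ge0$, then $\|u_{n+1}-y\|^2\le\|u_n-y\|^2+e_n$.*

(r2) *$\sum\|u_n-w_n\|^2<\infty$ and $\|u_{n+1}-u_n\|\to0$.*

(r3) *If $\{u_n\}$ converges in norm, its limit is a solution.*

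*In particular, $\|u_n-q\|$ converges for every $q\in Sol(f,C)$, and $\omega_w(u_n)\subset C$.*

*Proof.* For Algorithm 3.1 the computation is that of [6, 23]. Lipschitz continuity gives $\tau_n\downarrow\tau>0$. So for some $\delta'<1$ and all large $n$,
$$\tau_n\|f(u_n)-f(w_n)\|\le\delta'\|u_n-w_n\|.$$
Write $u_{n+1}=u_n-\alpha d_n$ with $d_n=u_n-w_n-\tau_n[f(u_n)-f(w_n)]$. The projection inequality gives $\langle d_n,w_n-y\rangle\ge\tau_n\langle f(w_n),w_n-y\rangle$. For $y$ as in (r1), therefore,

$$\begin{aligned}\|u_{n+1}-y\|^2&\le\|u_n-y\|^2-2\alpha\langle d_n,u_n-w_n\rangle+\alpha\|d_n\|^2\\&\le\|u_n-y\|^2-\alpha(1-\delta'^2)\|u_n-w_n\|^2.\end{aligned}$$

This is (r1). Taking $y\in Sol(f,C)$ gives (r2). A norm limit $u$ satisfies $u=proj_C[u-\tau f(u)]$, which gives (r3).

For Algorithm 3.2 we have $\|u_{n+1}-u_n\|\le\lambda_n$ and, for $y\in C$,
$$\|u_{n+1}-y\|^2\le\|u_n-y\|^2-2\tau_n\langle f(u_n),u_n-y\rangle+\lambda_n^2.$$
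This gives (r1) and (r2). If $u_n\to u$, then $\sum\tau_n=\infty$, and the inequality excludes $\langle f(u),u-y\rangle>0$. ∎

**Lemma 3.2.** *Let $W=\overline{\operatorname{conv}}\,\omega_w(u_n)$ and $p\in Sol(f,C)$. Then $proj_W[p]\in Sol(f,C)$.*

*Proof.* Translate so that $p=0$. By (r3) we may assume that $\{u_n\}$ does not converge in norm. We claim that

$$z\in C,\quad w\in\operatorname{argmin}_W\langle\cdot,z\rangle\quad\Longrightarrow\quad\langle f(z),w-z\rangle\le0. \tag{3.9}$$

The minimizers form a weakly compact face of $W$, whose extreme points lie in $\omega_w(u_n)$ by Milman's theorem. By the Krein–Milman theorem it suffices to treat $w\in\omega_w(u_n)$.

Suppose $\langle f(z),w-z\rangle=2\epsilon>0$, and call $n$ *active* if $\langle f(z),w_n-z\rangle>\epsilon$. Since $f$ is continuous at $z$ and $\{w_n\}$ is bounded, there is $\beta\in(0,1)$ such that $\langle f(y),w_n-y\rangle\ge0$ for every active $n$ and every point $y=(1-\beta)z+\beta w_k$. By pseudomonotonicity, (r1) applies to these points and to $z$. If $k,\dots,m$ are all active, then (r1), (r2) and (2.5) give

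$$(1-\beta)\big(\|u_m-z\|^2-\|u_k-z\|^2\big)+\beta\|u_m-u_k\|^2\le o(1), \tag{3.10}$$

uniformly in $m$ as $k\to\infty$.

If all large indices were active, $\|u_n-z\|$ would converge and (3.10) would make $\{u_n\}$ a Cauchy sequence. So infinitely many indices are inactive. Let $u_m\rightharpoonup w$ along a subsequence, and let $k=k(m)$ be the first index of the run of consecutive active indices containing $m$. Then $k\to\infty$ and $\langle f(z),u_k-z\rangle\to\epsilon$, so $\liminf\|u_m-u_k\|>0$. Since $\|u_n\|$ converges, (3.10) yields $\limsup\langle u_k,z\rangle<\langle w,z\rangle$. This contradicts the minimality of $w$ and proves (3.9).

Now fix $y\in C$ and $\eta\in(0,1)$. Put $w=proj_W[-\eta y/(1-\eta)]$ and $z=(1-\eta)w+\eta y$. Then $w$ minimizes $\langle\cdot,z\rangle$ over $W$, so $\langle f(z),y-w\rangle\ge0$ by (3.9). As $\eta\to0$, both $w$ and $z$ tend to $proj_W[0]$, which therefore solves (1.1). ∎

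We now prove the nonlinear version of Foguel's theorem.

**Theorem 3.1.** *Let $S$ be a nonexpansive semigroup on a closed convex set $K\subset H$ with a common fixed point $q$, and let $x$ be an almost-orbit. Put $\omega=\omega_w(x)$, $W=\overline{\operatorname{conv}}\,\omega$ and $c=proj_W[q]$. There are an orthogonal group $\{U(h)\}_{h\in\mathbb G}$ on $H$, which fixes $c-q$, and a vector $a\in\overline{\operatorname{span}}(\omega-c)$ such that:*

(i) *$U(h)(\omega-c)=\omega-c$ for all $h$;*

(ii) *$S(h)y=c+U(h)(y-c)$ for all $y\in W$ and $h\ge0$, and $c$ is the only common fixed point in $W$;*

(iii) *$x(s)-U(s)a\rightharpoonup c$ as $s\to\infty$.*

*Proof.* Let $q=0$. Since $\|x(s+h)\|\le\|x(s)\|+\varepsilon(s)$, the limit $\rho=\lim\|x(s)\|$ exists. Moreover,
$$\|x(s+h)-x(s'+h)\|\le\|x(s)-x(s')\|+\varepsilon(s)+\varepsilon(s').$$
Squaring and expanding, we obtain a function $\eta(\sigma)\to0$ such that

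$$\langle x(s+h),x(s'+h)\rangle\ge\langle x(s),x(s')\rangle-\eta(\sigma)\qquad(s,s'\ge\sigma,\ h\ge0). \tag{3.11}$$

This is the usual starting point of nonlinear ergodic theory [3, 10].

*Step 1: a linear model.* By (3.11), the limit $\kappa(h)=\lim_s\langle x(s),x(s+h)\rangle$ exists for every $h\in\mathbb G$. The function $\kappa$ is even and positive definite. It is continuous at $0$, because for every large $\sigma$
$$\sqrt{2(\kappa(0)-\kappa(h))}\le2\varepsilon(\sigma)+\|S(|h|)x(\sigma)-x(\sigma)\|.$$
Hence there are a real Hilbert space $H'$, an orthogonal group $V$ on it, and a vector $\xi$ whose orbit spans a dense subspace, with $\langle V(h)\xi,V(h')\xi\rangle=\kappa(h-h')$.

Call $v:\mathbb G\to H$ a *limit curve* if $v(h)$ is, for all $h$, the weak limit of $x(s+h)$ along one ultrafilter with $s\to\infty$. Translates of limit curves are limit curves, and $\omega$ is the set of their values at $0$. Weak lower semicontinuity of the norm gives
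$$\Big\|\sum_i\beta_iv(h_i)\Big\|\le\Big\|\sum_i\beta_iV(h_i)\xi\Big\|$$
for all finite real combinations. So for each limit curve $v$ there is a linear contraction $R:H'\to H$ with $v(h)=RV(h)\xi$.

*Step 2: a uniform limit.* Fix such a curve $v$ and put $\zeta_s=V(-s)R^*x(s)$. Then
$$\ell_s(h):=\langle x(s),v(s+h)\rangle=\langle\zeta_s,V(h)\xi\rangle.$$
Passing to the limit in the second argument of (3.11) gives

$$\ell_{s'}(h)\ge\ell_s(h)-\eta(\sigma)\qquad(s'\ge s\ge\sigma,\ h\in\mathbb G). \tag{3.12}$$

Thus $\ell_s(h)$ has a limit $\ell(h)$ for each $h$. Since $\zeta_s$ is bounded for large $s$, it converges weakly to some $\zeta$, and $\ell(h)=\langle\zeta,V(h)\xi\rangle$.

By (3.12), $\ell_s\le\ell+\eta(\sigma)$ for $s\ge\sigma$. For the opposite bound, Mazur's lemma provides a convex combination of finitely many $\zeta_{s_i}$, with $s_i\ge\sigma$, within distance $1/\sigma$ of $\zeta$. Averaging (3.12) with the same coefficients gives
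$$\ell_s\ge\ell-\rho/\sigma-\eta(\sigma)\qquad\text{for } s\ge\max_is_i.$$
Therefore

$$\sup_{h\in\mathbb G}\big|\langle x(s),v(s+h)\rangle-\ell(h)\big|\to0\quad\text{as } s\to\infty. \tag{3.13}$$

*Step 3: the group.* Fix $j\in\mathbb G$. Apply (3.13) at the times $s$ and $s+j$, both with $h=-s$. This gives
$$\langle x(s+j),v(j)\rangle-\langle x(s),v(0)\rangle\to0.$$
Hence $\langle v'(j),v(j)\rangle=\langle v'(0),v(0)\rangle$ for any two limit curves $v,v'$. It follows that $U(j)v(0)=v(j)$ defines a group of linear isometries of $E=\overline{\operatorname{span}}\,\omega$, with $U(j)\omega=\omega$. The group is strongly continuous because limit curves are continuous, by Step 1. Extend it by the identity on $E^\perp$.

*Step 4: the asymptotic formula.* For every limit curve, $\langle U(-s)proj_E[x(s)],v(h)\rangle=\ell_s(h)$. So $U(-s)proj_E[x(s)]$ converges weakly to some $b\in E$, and $\ell(h)=\langle b,v(h)\rangle$. Taking $h=-s$ in (3.13) gives
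$$\langle x(s)-U(s)b,v(0)\rangle\to0.$$
Also $\langle x(s),e\rangle\to0$ for $e\perp E$. Consequently $x(s)-U(s)b\rightharpoonup0$.

Let $P$ be the orthogonal projection onto the fixed vectors of $U$. Each point of $\omega$ is a weak cluster point of $U(s)b$, so $Py=Pb$ for all $y\in W$. By von Neumann's mean ergodic theorem, $Pb\in W$. Hence $Pb$ is the point of least norm in $W$, namely $c$, and it is the only fixed vector in $W$. Now (i) and (iii) hold with $a=b-c$. This vector lies in $(I-P)E\subset\overline{\operatorname{span}}(\omega-c)$.

*Step 5: identification with $S$.* For $y\in K$ we have $\|x(s+h)-S(h)y\|\le\|x(s)-y\|+\varepsilon(s)$. Squaring and passing to a limit curve gives, for $w\in\omega$,
$$\|S(h)y\|^2-2\langle U(h)w,S(h)y\rangle\le\|y\|^2-2\langle w,y\rangle.$$
Both sides are continuous and affine in $w$, so this holds for all $w\in W$. With $y=w$ it reads $\|S(h)w-U(h)w\|^2\le0$. This proves (ii). ∎

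We can now describe the iterates of both algorithms.

**Theorem 3.2.** *Suppose that the standing assumptions and (M) hold, and let $\{u_n\}$ be generated by Algorithm 3.1 or Algorithm 3.2. There are a solution $c\in\overline{\operatorname{conv}}\,\omega_w(u_n)$, an orthogonal group $\{U(s)\}_{s\in\mathbb R}$, a vector $a\in\overline{\operatorname{span}}(\omega_w(u_n)-c)$, and nondecreasing times $\theta_n\to\infty$ with $\theta_{n+1}-\theta_n\to0$, such that:*

(i) *$u_n-U(\theta_n)a\rightharpoonup c$;*

(ii) *for every weak cluster point $w\ne c$, the curve $c+U(s)(w-c)$ is a rotation of $(f,C)$ contained in $\omega_w(u_n)$;*

(iii) *if every rotation of $(f,C)$ converges weakly as $s\to\infty$, then $u_n\rightharpoonup c$.*

*Proof.* Translate so that the point $p$ in (M) is $0$. Put $W=\overline{\operatorname{conv}}\,\omega_w(u_n)$ and $c=proj_W[0]$. By Lemma 3.2, $c$ is a solution. If $\{u_n\}$ converges weakly, the theorem holds with $a=0$. Assume from now on that it has two distinct weak cluster points $\bar u$ and $\hat u$.

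Let $D=\{x\in C:\|x\|<r\}$. Fix $t\in(0,1)$ with $t\|u_n\|\le r/3$ and $t\|w_n\|\le r/3$ for all $n$. We shall show that $\{tu_n\}$ follows an almost-orbit of a nonexpansive semigroup.

*Step 1: a reference point.* The sequence $\langle u_n,\bar u-\hat u\rangle$ diverges, so we may assume that $\langle u_n,\bar u\rangle$ diverges. By Lemma 3.1, $\langle u_n,q\rangle$ converges for each solution $q$. Hence $t\bar u$ is not a solution, and $\langle f(t\bar u),t\bar u-y\rangle>0$ for some $y\in C$.

On the segment from $t\bar u$ to $y$, there is at most one point whose inner product with $u_n$ converges. So we can choose $y^\dagger\in D$ on this segment, close to $t\bar u$, such that

$$\langle f(y^\dagger),t\bar u-y^\dagger\rangle>0\quad\text{and}\quad\langle u_n,y^\dagger\rangle\text{ diverges}. \tag{3.14}$$

*Step 2: a monotone operator.* For finite $X\subset D$ containing $y^\dagger$, normalize the weights by $\psi_X(y^\dagger)=1$ and extend them by $1$ to $D$. Order the sets $X$ by inclusion, and let $\psi$ be a cluster point of the net $\{\psi_X\}$ in the compact space $[0,\infty]^D$.

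By (3.7), $\psi f$ is monotone on $\{\psi<\infty\}$. Also by (3.7), $\langle f(z),z-y\rangle\ge0$ whenever $\psi(z)=\infty$ and $\psi(y)<\infty$. In view of Lemma 2.1, the set
$$A_0=\{(z,\psi(z)f(z)):z\in D,\ \psi(z)<\infty\}\cup\{(0,0)\}$$
is monotone. Let $A,K,Z,J_h,S$ be as in Lemma 2.2. Then $0\in Z\subset K\subset C$, $y^\dagger\in K$, and all points of $K$ have norm at most $r$. Monotonicity and (3.14) show that $t\bar u\notin Z$.

If $\psi(z)=\infty$, then $\langle f(z),z-y\rangle\ge0$ on all of $K$. Suppose now that $z\in D$, $y\in K$ and $\langle f(z),y-z\rangle>0$. Then $\psi(z)<\infty$, so $z\in K$, and

$$\langle b,y-z\rangle\ge\psi(z)\langle f(z),y-z\rangle\ge0\quad\text{for all } b\in Ay. \tag{3.15}$$

If moreover $y\in Z$, then (3.15) with $b=0$ forces $\psi(z)=0$, so $z\in Z$.

We apply this as follows. Let $y\in K$ satisfy $\|y\|\le r/2$ and $\langle f(w_n),y-w_n\rangle>0$. The point $z=(1-t)y+tw_n$ lies in $D$, and (2.4) gives $\langle f(z),y-z\rangle>0$. Hence

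$$z\in K,\qquad z\in Z\ \text{ if } y\in Z,\qquad\langle b,y-w_n\rangle\ge0\ \text{ for } b\in Ay. \tag{3.16}$$

*Step 3: the position of the iterates.* We claim that

$$\operatorname{dist}(tu_n,K)\to0,\qquad\liminf_n\operatorname{dist}(tu_n,Z)>0. \tag{3.17}$$

Let $Q$ be $K$ or $Z$, and put $\Delta_n=\operatorname{dist}(tw_n,Q)$. Fix $\eta\in(0,1/2)$. If $q\in Q$ and $\langle f(w_n),\eta q-w_n\rangle>0$, then (3.16) with $y=\eta q$ gives $\Delta_n\le\eta r$. So by (r1),

$$\Delta_n>\eta r\quad\Longrightarrow\quad\|u_{n+1}-\eta q\|^2\le\|u_n-\eta q\|^2+e_n\quad\text{for all } q\in Q. \tag{3.18}$$

We first show that $\liminf\Delta_n=0$ implies $\Delta_n\to0$. For $m$ with $\Delta_m>\eta r$, let $k$ be the first index of the run of such indices containing $m$. Then $k\to\infty$ with $m$, and $\Delta_k\le\eta r+o(1)$ by (r2). Sum (3.18) from $k$ to $m-1$ with $q=proj_Q[tw_k]$. Since $\|u_n\|$ converges, we get $\langle u_m,q\rangle\ge\langle u_k,q\rangle-o(1)$, and hence
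$$\|tu_m-q\|^2\le\|tu_k-q\|^2+o(1).$$
Thus $\limsup\Delta_m\le\eta r$ for every $\eta$, as required.

For $Q=K$, if $\liminf\Delta_n$ were positive, then (3.18) with $q=y^\dagger$ and small $\eta$ would make $\langle u_n,y^\dagger\rangle$ converge, contrary to (3.14). For $Q=Z$, we cannot have $\Delta_n\to0$, because $t\bar u\notin Z$. This proves (3.17).

*Step 4: a proximal sequence that follows the iterates.* Take $\epsilon>0$ smaller than each of
$$r/6,\qquad\liminf_n\operatorname{dist}(tu_n,Z),\qquad\operatorname{dist}(t\bar u,Z),\qquad t\|\bar u-\hat u\|/2.$$
Put $e_n'=e_n+\|u_n-w_n\|^2$. By (3.17) we can choose $N$ and $y_N\in\operatorname{dom}A$ so that, for all $n\ge N$, we have $\operatorname{dist}(tu_n,Z)>\epsilon$ and
$$\|y_N-tu_N\|^2+\sum_{k\ge N}e_k'+\big|\|u_N\|^2-\|u_n\|^2\big|\le\epsilon^2.$$
In particular $\|y_N\|\le r/2$. By (2.5),
$$\|y-tu\|^2=(1-t)\|y\|^2+t\|y-u\|^2-t(1-t)\|u\|^2.$$
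So for $n\ge N$,

$$\|y\|\le\|y_N\|,\quad\|y-u_n\|^2\le\|y_N-u_N\|^2+\sum_{k\ge N}e_k'\quad\Longrightarrow\quad\|y-tu_n\|\le\epsilon. \tag{3.19}$$

We construct $h_n\ge0$ and $y_{n+1}=J_{h_n}y_n$ inductively so that

$$\|y_{n+1}-u_{n+1}\|^2\le\|y_n-u_n\|^2+e_n'. \tag{3.20}$$

Let $h_n$ be the least $h\ge0$ with $\langle f(w_n),J_hy_n-w_n\rangle\le0$, or $\infty$ if there is none. For $0<h<h_n$ put $y=J_hy_n$. Then $\|y\|\le\|y_N\|$ and $(y_n-y)/h\in Ay$. So (3.16) gives $\langle y_n-y,y-w_n\rangle\ge0$, and therefore

$$\|y-u_n\|^2-\|y_n-u_n\|^2\le-\|y-y_n\|^2+2\langle y-y_n,w_n-u_n\rangle\le\|u_n-w_n\|^2. \tag{3.21}$$

By (3.19) and the induction hypothesis, $\|J_hy_n-tu_n\|\le\epsilon$. If $h_n$ were infinite, Lemma 2.2(ii) would give $\operatorname{dist}(tu_n,Z)\le\epsilon$, which is false. Thus $h_n<\infty$. Inequality (3.21) holds for $y=y_{n+1}$, by continuity if $h_n>0$ and trivially otherwise. By the choice of $h_n$, (r1) applies to $y_{n+1}$, and (3.20) follows. Hence

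$$\|y_n-tu_n\|\le\epsilon\quad\text{for all } n\ge N. \tag{3.22}$$

*Step 5: passage to an almost-orbit.* We use standard estimates for proximal sequences; compare [8, 19]. Write $y_{n+1}=y_n-h_nb_{n+1}$ with $b_n\in Ay_n$, taking $b_{n+1}=b_n$ if $h_n=0$. Monotonicity gives
$$\|b_{n+1}\|\le\|b_n\|,\qquad h_n^2\|b_{n+1}\|^2\le\|y_n\|^2-\|y_{n+1}\|^2.$$
If $b_n\to0$, all weak cluster points of $\{y_n\}$ lie in $Z$, and (3.22) gives $\operatorname{dist}(t\bar u,Z)\le\epsilon$. This is excluded, so $\sum h_n^2<\infty$. If $\sum h_n<\infty$, then $\{y_n\}$ converges and $t\|\bar u-\hat u\|\le2\epsilon$. This is also excluded, so $\sum h_n=\infty$.

Let $M=\|b_N\|$. Compare the orbit $S(s)y_n$ with the polygon through $y_n,y_{n+1},\dots$, whose side from $y_k$ to $y_{k+1}$ is traversed in time $h_k$. Both have speed at most $M$, and on that side the polygon is within $Mh_k$ of $y_{k+1}$. By monotonicity, the derivative of their squared distance is at most $4M^2h_k$ there. Hence
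$$\|y_m-S(h_n+\dots+h_{m-1})y_n\|^2\le4M^2\sum_{k\ge n}h_k^2.$$
Together with (3.22), this gives an index $N(\epsilon)$ such that, for $m\ge n\ge N(\epsilon)$,

$$h_n\le\epsilon,\qquad\|tu_m-S(h_n+\dots+h_{m-1})proj_K[tu_n]\|\le3\epsilon. \tag{3.23}$$

Apply this with $\epsilon=2^{-j}$ for all $j\ge j_0$, where $j_0$ is large, and call the resulting steps $h_n^j$. Choose increasing indices $N_j\ge N(2^{-j})$ with $\sum_{N_j\le n<N_{j+1}}h_n^j\ge1$. Put $\theta_n=0$ for $n\le N_{j_0}$, and $\theta_{n+1}=\theta_n+h_n^j$ for $N_j\le n<N_{j+1}$. Define
$$x(s)=S(s-\theta_{N_j})proj_K[tu_{N_j}]\qquad\text{for }\theta_{N_j}\le s<\theta_{N_{j+1}}.$$
By (3.23), the jump of $x$ at $\theta_{N_{j+1}}$ is at most $3\cdot2^{-j}$, and $\|x(\theta_n)-tu_n\|\to0$. The jumps are summable, so $x$ is an almost-orbit of $S$.

Apply Theorem 3.1 with $q=0$. Orbits of $U$ are uniformly continuous and $\theta_{n+1}-\theta_n\to0$, so part (iii) of that theorem shows that $\omega_w(x)=t\,\omega_w(u_n)$. Dividing by $t$, we obtain (i). We also see that $U$ preserves $\omega_w(u_n)$, that $c$ is its only fixed vector in $W$, and that $S=U$ on $tW$.

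*Step 6: smoothness of the cluster curves.* Let $w\in\omega_w(u_n)\setminus\{c\}$ and $\gamma(s)=U(s)w=c+U(s)(w-c)$. For every solution $q$, the functional $\langle\cdot,q\rangle$ is constant on $W$. Since $\langle w-c,w\rangle=\|w-c\|^2>0$, neither $w$ nor $tw$ is a solution.

For $\eta>0$ put
$$x_\eta(s)=\frac t\eta\int_0^\eta\gamma(s+\sigma)\,d\sigma.$$
This is a $C^1$ orbit of $S$ in $tW\subset D$, with constant speed $\nu_\eta=t\|U(\eta)w-w\|/\eta$. Thus $-\dot x_\eta\in Ax_\eta$. If $y\in C$ and $\langle f(x_\eta),y-x_\eta\rangle<0$, apply (3.15) to the point $x_\eta\in K$ and to $z=x_\eta+\beta(y-x_\eta)$ with small $\beta>0$. It gives $\langle\dot x_\eta,y-x_\eta\rangle\ge0$, which is the hypothesis of Lemma 2.3.

Since $tw$ is not a solution, there are $y^*\in C$ and $c_1,c_2>0$ such that $\langle f(z),z-y^*\rangle\ge c_1$ and $\|f(z)\|\le c_2$ for all $z\in C$ near $tw$. For some $s_0>0$, the point $x_\eta(s)$ lies in this neighborhood whenever $0\le s\le s_0$ and $\eta\le s_0$. There Lemma 2.3 yields
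$$-\frac12\frac d{ds}\|x_\eta(s)-y^*\|^2\ge\frac{c_1}{c_2}\,\nu_\eta.$$
Integration over $[0,s_0]$ shows that $\nu_\eta$ stays bounded as $\eta\to0$. In a Hilbert space this implies that $w$ lies in the domain of the generator of $U$. Hence $\gamma$ is $C^1$, and $\dot\gamma(0)\ne0$ because $w\ne c$.

*Step 7: the cluster curves are rotations.* Let $y\in C$ satisfy $\langle f(w),y-w\rangle<0$. Choose $z=w+\beta(y-w)$ with $\beta>0$ so small that $\langle f(z),w-z\rangle>0$. Then $\langle f(z),\gamma(s)-z\rangle>0$ on $[0,h]$ for all small $h>0$.

Let $u_k\rightharpoonup w$ along a subsequence, and let $m=m(k)$ be the last index with $\theta_m\le\theta_k+h$. For each $e\in H$ the set $\{U(-s)e:0\le s\le h\}$ is compact. So (i) gives
$$\max_{k\le n\le m}|\langle u_n-\gamma(\theta_n-\theta_k),e\rangle|\to0.$$
Hence $u_m\rightharpoonup\gamma(h)$, and $\langle f(z),w_n-z\rangle>0$ for $k\le n\le m$ when $k$ is large. By pseudomonotonicity and (r1), $\|u_m-z\|^2\le\|u_k-z\|^2+o(1)$. Since $\|u_n\|$ converges, this gives $\langle\gamma(h)-w,z\rangle\ge0$.

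Divide by $h$, let $h\to0$, and use $\langle\dot\gamma(0),w\rangle=0$. We obtain $\langle\dot\gamma(0),y-w\rangle\ge0$. Lemma 2.3 now gives (3.8) at $s=0$, with $\mu>0$. Every $\gamma(s)$ is a weak cluster point different from $c$, so (3.8) holds for all $s$. This proves (ii).

Finally, suppose that all rotations converge weakly. By (ii), $U(s)e$ converges weakly for each $e\in\omega_w(u_n)-c$. The same is then true on the closed span of this set, which contains $a$. By (i), $\{u_n\}$ converges weakly, contrary to our assumption. This proves (iii). ∎

The hypothesis of the first corollary is the cut property studied in [14].

**Corollary 3.1.** *Suppose that the standing assumptions and (M) hold. Suppose also that $x\in C$, $q\in Sol(f,C)$ and $\langle f(x),x-q\rangle=0$ imply $x\in Sol(f,C)$. Then both algorithms converge weakly to a solution. In particular, under the standing assumptions they do so if:*

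(a) *$f$ is strictly pseudomonotone and satisfies (M); or*

(b) *$f=\phi\nabla\Phi$ on $C$, where $\phi$ is a positive function and $\Phi$ is pseudoconvex.*

*Proof.* By Remark 3.2 there are no rotations, so Theorem 3.2(iii) applies. In case (a), $\langle f(x),x-q\rangle=0$ forces $x=q$. In case (b), it forces $\Phi(x)\le\Phi(q)=\min_C\Phi$, and (M) holds by Remark 3.1. ∎

**Corollary 3.2.** *Suppose that the standing assumptions and (M) hold. Algorithm 3.2 converges weakly for every $u_0\in C$ and every admissible $\{\lambda_n\}$ if and only if every rotation of $(f,C)$ converges weakly as $s\to\infty$. The limits are then solutions.*

*Proof.* Sufficiency is Theorem 3.2(iii). Conversely, let a rotation $\gamma$ have distinct weak cluster points $v,v'$. By (3.8) and Lemma 2.1, its distance to each solution is nonincreasing. So $d=\inf_{s\ge0}\operatorname{dist}(\gamma(s),Sol(f,C))$ is positive, since otherwise $\gamma$ would converge in norm. Choose $0<\epsilon<\min\{d,\|v-v'\|/2\}$, $u_0=\gamma(0)$, and steps with $\sum\lambda_n^2\le\epsilon^2$.

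Put $s_0=0$, and let $s_{n+1}$ be the first $s\ge s_n$ with $\langle f(u_n),\gamma(s)-u_n\rangle\le0$. Before this time, pseudomonotonicity and (3.8) make $\|\gamma(s)-u_n\|$ nonincreasing. At this time, (r1) applies with $e_n=\lambda_n^2$. By induction,
$$\|\gamma(s)-u_n\|^2\le\sum_{k<n}\lambda_k^2\le\epsilon^2\qquad(s_n\le s\le s_{n+1}).$$
Each $s_{n+1}$ is finite because $2\epsilon<\|v-v'\|$. If $s_n\to s_\infty<\infty$, the solution $c$ of Theorem 3.2 would lie within $\epsilon<d$ of $\gamma(s_\infty)$. So $s_n\to\infty$. A weak limit of $\{u_n\}$ would then lie within $\epsilon$ of both $v$ and $v'$, which is impossible. ∎

**Remark 3.3.** Let $C=H$ and $f(x)=\phi(x)(Lx+b)$, where $L$ is a bounded monotone linear operator and $\phi>0$. This is the class in [6, Example 2.1], where $\phi$ is taken weakly continuous. Every rotation is a reparametrized orbit of $e^{-sL}$ about a solution. So if $f$ is Lipschitz and has a zero, Algorithm 3.1 converges weakly whenever $e^{-sL}$ converges in the weak operator topology, with no further condition on $\phi$. By the Riemann–Lebesgue lemma, this includes every skew-adjoint $L$ with purely absolutely continuous spectrum, although the cut property then fails.

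The next example shows that the term $U(\theta_n)a$ cannot be deleted, even for Algorithm 3.1.

**Example 3.1.** Regard $H=C=\mathbb C\times L^2((0,1);\mathbb C)$ as a real space. Let $L(z,g)=(iz,\ \nu\mapsto i\nu g(\nu))$, $u_0=(1,1)$ and $\gamma(s)=e^{-sL}u_0$. With $\epsilon=1/20$, put
$$\phi(x)=\min\Big\{\frac1{1+\|x\|},\ \inf_{s\ge0}\Big[\epsilon e^{-s}+\big(\|x-\gamma(s)\|-\tfrac12\big)^+\Big]\Big\}.$$
The second component of $\gamma$ has norm one and is weakly null, so $\phi>0$. The function $\phi$ is Lipschitz and equals $1/(1+\|x\|)$ for large $\|x\|$. Thus $f=\phi L$ is Lipschitz and pseudomonotone, satisfies (M), and vanishes only at $0$.

Run Algorithm 3.1 with $\tau_0=1$. Put $a_n=\tau_n\phi(u_n)$, $h_n=\alpha\tau_n\phi(w_n)$ and $s_n=\sum_{k<n}h_k$. Then
$$u_{n+1}=u_n-h_nLu_n+a_nh_nL^2u_n.$$
If $\|u_n-\gamma(s_n)\|\le1/4$, then $\|u_n\|\le2$ and $a_n,h_n\le\epsilon e^{-s_n}$. Hence
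$$\|u_{n+1}-e^{-h_nL}u_n\|\le3\epsilon h_ne^{-s_n}.$$
These errors sum to at most $3\epsilon e^\epsilon<1/4$, so $\|u_n-\gamma(s_n)\|\le1/4$ for all $n$. If $\{s_n\}$ were bounded, $\{u_n\}$ would converge in norm to a nonzero point, contrary to (r3). Therefore $s_n\to\infty$ and $h_n\to0$. The first coordinate of $u_n$ stays within $1/4$ of $e^{-is_n}$, so it diverges.

## 4. Application to fixed point problems

With $\mathbb G=\mathbb Z$, Theorem 3.1 describes the iterates of any nonexpansive mapping that has a fixed point. No asymptotic regularity, oddness or weak continuity is needed; compare [10].

**Corollary 4.1.** *Let $T:C\to C$ be nonexpansive, $q\in Fix(T)$ and $x\in C$. Then $T$ maps $\omega_w(T^nx)$ isometrically onto itself, and*
$$T^nx-U^na\rightharpoonup c$$
*for some $c\in Fix(T)$, some $a\in H$ and some orthogonal operator $U$. If $\|Ty-q\|<\|y-q\|$ for all $y\in C\setminus Fix(T)$, then $T^nx\rightharpoonup c$. In particular, this holds if $\|Ty-Tz\|<\|y-z\|$ whenever $y\ne z$.*

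*Proof.* The first assertions are Theorem 3.1. Since $U$ fixes $c-q$, each weak cluster point $w$ satisfies $\|Tw-q\|=\|w-q\|$. Under the additional hypothesis $w$ is therefore fixed, and $w=c$ by Theorem 3.1(ii). ∎

Now let $g:C\to C$ be a continuous pseudocontraction, which means that $f=I-g$ is monotone. Then (M) holds whenever $g$ has a fixed point. Testing (1.1) with $y=g(x^\dagger)$ shows that $Sol(f,C)=Fix(g)$. For $\lambda_n\le1$ the projection in Algorithm 3.2 is inactive, and we obtain a Mann iteration.

**Algorithm 4.1.** Choose $u_0\in C$ and $\lambda_n\in(0,1]$ with $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$. Put
$$\tau_n=\frac{\lambda_n}{\max\{1,\|u_n-g(u_n)\|\}},\qquad u_{n+1}=(1-\tau_n)u_n+\tau_ng(u_n).$$

**Corollary 4.2.** *Let $g:C\to C$ be a continuous pseudocontraction with a fixed point. Algorithm 4.1 converges weakly to a fixed point for all $u_0$ and all admissible $\{\lambda_n\}$ if and only if every rotation of $(I-g,C)$ converges weakly.*

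*Proof.* Apply Corollary 3.2, taking $\epsilon\le1$ in its proof. ∎

The fixed point step of [23] evaluates $g$ twice. The planar example of Chidume and Mutangadura [12] shows that the Mann iteration, with its single evaluation, can fail. Corollary 4.2 identifies the cause in every Hilbert space: with these step sizes, failure is possible exactly when the flow of $g-I$ contains a rigid rotation that does not converge weakly.
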